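# Short Proofs of Soundness and Completeness for Cyclic Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cyclic Causal Discovery (CCD) algorithm of Richardson (1996a) infers ancestral relations in a directed graph, possibly with cycles, from conditional independencies. The original proof of its soundness uses eleven lemmas, together with an imported lemma on joining d-connecting paths. This paper gives a self-contained proof from four short lemmas. It rests on one observation: the moral graph of an ancestral set can only grow when the set grows. The same method gives a short, direct proof of d-separation completeness, the statement that the output of CCD determines the Markov equivalence class. That result was previously derived from Richardson's characterization of Markov equivalence for cyclic graphs, which is not needed here.

## 1 DIRECTED GRAPH MODELS

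Let G be a directed graph on a finite set **V**, with no edge from a vertex to itself. Directed cycles are allowed, including those of length two. An(**Q**) denotes the set of vertices having a directed path, possibly of length zero, to a member of **Q**. Commas in such expressions denote unions, so An(X,Y,**S**) means An({X,Y} ∪ **S**). A set **W** is *ancestral* if An(**W**) = **W**.

A *walk* is a sequence of vertices with a specified edge, of either direction, between each consecutive pair. A *path* is a walk with no repeated vertex. An interior occurrence of a vertex on a walk is a *collider* if both of its edges on the walk point into it.

**Definition:** d-connection/d-separation

Distinct vertices X, Y ∉ **S** are *d-connected given* **S** if some path between them has all its colliders in An(**S**) and all its other vertices outside **S**. Otherwise **S** *d-separates* them. Two sets are d-separated when every member of one is d-separated from every member of the other.

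### 1.1 The Markov and Faithfulness Conditions

A distribution P on **V** satisfies the *Global Directed Markov condition* for G if each d-separation in G is a conditional independence in P. It satisfies *Faithfulness* if the converse holds. Under both conditions, asking about independence in P is the same as asking about d-separation in G.

### 1.2 Moral Graphs

The *family* of a vertex consists of the vertex and its parents.

**Definition:** Moral graph

M(**Q**) is the undirected graph on An(**Q**) in which two distinct vertices are *joined* if both belong to the family of some vertex of An(**Q**).

The definition immediately gives the monotonicity property used throughout:

**(M)** If **Q** ⊆ An(**R**), then M(**Q**) is a subgraph of M(**R**).

Lauritzen *et al.* (1990) expressed d-separation in acyclic graphs through moral graphs. Spirtes (1995) noted that their criterion extends to cyclic graphs. It is proved below as Lemma 1.

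## 2 DISCOVERY

Two graphs on **V** are *Markov equivalent* if they have the same d-separations. Equiv(G) denotes the class of G. Defining equivalence through Markov distributions gives the same notion, because every d-connection is a dependence in some Markov distribution (Spirtes 1995, Theorems 1 and 2).

### 2.1 THE DISCOVERY PROBLEM

The task is to find features shared by all members of Equiv(G), using only an independence oracle for a distribution that is Markov and faithful to G. CCD reports these features in the following form.

### 2.2 PARTIAL ANCESTRAL GRAPHS (PAGs)

A PAG has vertex set **V** and at most one edge between any two vertices. Each end of an edge carries a tail, an arrowhead or a circle. A pair of edges meeting at a vertex may be *underlined* or *dotted*. The notation A —> B means a PAG edge with a tail at A and an arrowhead at B, while A → B means an edge of a directed graph.

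**Definition:** Partial Ancestral Graph (Richardson 1996a)

Ψ is a *PAG for* G if the following hold in every member of Equiv(G).

(i) Ψ has an edge between A and B exactly when no set d-separates them.

(ii) A tail at A on the edge between A and B implies A ∈ An(B).

(iii) An arrowhead at B on that edge implies B ∉ An(A).

(iv) If the triple ⟨A,B,C⟩ is underlined, then B ∈ An(A,C).

(v) A dotted triple has the form A —> B <— C, and B is not a descendant of a common child of A and C.

All remaining ends carry circles, which assert nothing. A triple ⟨A,B,C⟩ of distinct vertices is *unshielded* if Ψ has edges from B to both A and C but no edge between A and C.

## 3 CYCLIC CAUSAL DISCOVERY (CCD) ALGORITHM

**Input:** An independence oracle for a distribution that is Markov and faithful to G.

**Output:** The marked graph Ψ constructed below.

**¶A.** Begin with the complete graph, with circles at all ends. For n = 0, 1, 2, …, examine each ordered pair X, Y still linked in Ψ and each n-element set **S** of current neighbours of X other than Y. If X ⫫ Y | **S**, delete the edge and put Sepset(X,Y) = Sepset(Y,X) = **S**.

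**¶B.** For each unshielded triple ⟨A,B,C⟩, underline it if B ∈ Sepset(A,C). Otherwise orient A —> B <— C.

**¶C.** Let A, X, Y be distinct, with X linked to Y and A linked to neither. If X ∉ Sepset(A,Y), and A and X are dependent given Sepset(A,Y), orient Y —> X.

**¶D.** For each A, let Local(A) consist of the neighbours of A in Ψ and the vertices U such that A —> Z <— U for some Z. These sets are computed once. For each unshielded A —> B <— C, try the sets **T** ⊆ Local(A)∖{B,C} in order of increasing size. At the first with A ⫫ C | **T** ∪ {B}, dot the triple and put Supset(A,B,C) = **T** ∪ {B}.

**¶E.** Let ⟨A,B,C⟩ be dotted, and let D be a neighbour of B with A —> D <— C, dotted or not. If D ∉ Supset(A,B,C), orient B —> D. Otherwise put a tail at D on the edge between B and D.

**¶F.** Let ⟨A,B,C⟩ be dotted, and let D ∉ {A,C} be a neighbour of B that is linked to at most one of A and C. If A and C are dependent given Supset(A,B,C) ∪ {D}, orient B —> D.

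This is Richardson's algorithm. The tests in ¶C and ¶F are those he justifies in his §4.3 and §4.6; his listing of ¶F misprints the tested pair as A, D. In ¶D the triples ⟨A,B,C⟩ and ⟨C,B,A⟩ may keep separate Supsets or share the first one found. The proofs cover both conventions.

### 3.1 SOUNDNESS AND COMPLETENESS

**Theorem 1 (Soundness)**

Let G be any directed graph, cyclic or acyclic. Every run of CCD on an oracle that is Markov and faithful to G returns a PAG for G.

The proof is in §4. Lemmas 2–4 there have counterparts in Richardson (1996a), and the simplification lies in how they are proved and used. His explicit separating set, verified by a nested case analysis, is replaced by the neighbourhood of a vertex in a moral graph. His lemma on joining d-connecting paths is replaced by concatenation in an undirected graph. As a result, his Lemmas 5, 6, 7 and 10 reduce to the single Lemma 4 below. The moral-graph argument for Lemma 3 is familiar from work on minimal separators in acyclic graphs (Tian, Paz and Pearl 1998).

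**Theorem 2 (d-separation Completeness)**

Let CCD return Ψ and Ψ′ on oracles that are Markov and faithful to G and G′ respectively. If Ψ = Ψ′, then G and G′ are Markov equivalent. The converse holds when the two runs use the same rule for ordering their tests.

The proof is in §5. The earlier proof (Richardson 1996b) relies on the Cyclic Equivalence Theorem (Richardson 1994, 1997). Claassen and Mooij (2023) build on that theorem to obtain a simpler characterization of equivalence. The argument in §5 uses neither characterization, and is to my knowledge new.

The original statement does not mention the order of the tests. The next example shows that the converse needs this proviso.

### 3.2 TRACE OF CCD ALGORITHM

Let G have the edges

A → X ⇄ B ⇄ Y ← C,  X → D,  B → D,  C → D.

¶A deletes the edges AC, AY, AD, CX and DY, so B remains linked to every vertex. Among the orientations of ¶B are A —> B <— C and X —> D <— C.

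Removing B from M(A,B,C) leaves the path A – X – Y – C. In ¶D the search from A finds {B,X}, while the search from C may find either {B,X} or {B,Y}.

If {B,Y} is recorded, ¶F orients B —> D, because A → X → D ← C is d-connecting given {B,Y,D}. If only {B,X} is recorded, it does not, because {B,X,D} d-separates A and C.

Nothing else orients this edge. For ¶B or ¶C to give B —> D, the vertex B would need a non-neighbour. Up to reversal, ⟨A,B,C⟩ is the only dotted triple centred at B or D, and ¶E does not apply to the edge since D is not linked to A. So two runs on one oracle can return different PAGs, both sound.

## 4 Proof of Theorem 1 (Soundness)

All members of Equiv(G) give the same oracle answers, so a run for G is also a run for each of them. It therefore suffices to verify (i)–(v) in G itself. The steps of the algorithm are taken in order, after one preliminary lemma.

**Lemma 1:** Distinct vertices X, Y ∉ **S** are d-connected given **S** if and only if M(X,Y,**S**) has a path from X to Y avoiding **S**.

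**Proof:** Each vertex of a d-connecting path is an ancestor of an endpoint or of a collider, so it lies in An(X,Y,**S**). The two neighbours of a collider on the path belong to its family. Skipping the colliders therefore leaves a path in M(X,Y,**S**) avoiding **S**.

Conversely, take such a path, and replace each of its edges by an edge of G or by a pair U → Z ← U′ with Z ∈ An(X,Y,**S**). This gives a walk from X to Y within An(X,Y,**S**) on which members of **S** occur only as colliders. Among all such walks choose one with the fewest colliders, and subject to that, a shortest one.

If a vertex occurs twice, cut out the stretch between the two occurrences. Members of **S** still occur only as colliders. The number of colliders does not rise: if the merged occurrence is a collider and neither original was, then the removed stretch points away from both its ends, so it contained a collider. This contradicts the choice of walk, which is therefore a path.

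A collider outside An(**S**) would have a directed path avoiding **S** to an endpoint, say Y. Following this instead of the rest of the walk would reduce the number of colliders. So all colliders lie in An(**S**), and the path is d-connecting. ∴

**Corollary:** Let X, Y and **S** lie in An(**Q**). If **S** separates X from Y in M(**Q**), then it d-separates them. In particular, if X and Y are not joined in M(**Q**), the neighbours of X in M(**Q**) d-separate them.

**Proof:** By (M), M(X,Y,**S**) is a subgraph of M(**Q**). ∴

### 4.1 SECTION ¶A

Call X and Y *adjacent*, written X ~ Y, if they are joined in M(X,Y). This means that G has an edge between them or that they have a common child in An(X,Y). By (M), adjacent vertices are joined in every M(**Q**) containing both.

**Lemma 2:**

(a) If X ~ Y, then no set d-separates X and Y, and one of them is an ancestor of the other.

(b) Distinct non-adjacent vertices X and Y are d-separated by a set whose members are all adjacent to X, or all adjacent to Y.

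**Proof:** (a) The first claim follows from Lemma 1. For the second, X and Y lie in the family of some Z ∈ An(X,Y). Both are ancestors of Z, and Z is an ancestor of one of them.

(b) Name the two vertices so that X ∈ An(Y) implies Y ∈ An(X). By the Corollary, the neighbours of X in M(X,Y) d-separate X and Y. Any such neighbour U lies with X in the family of some Z ∈ An(X,Y). If Z ∈ An(Y), then X ∈ An(Y), and so Y ∈ An(X). Hence Z ∈ An(X) in any case, which gives U ~ X. ∴

By (a), ¶A never deletes an edge between adjacent vertices. The set in (b) thus remains available for testing, so every other edge is deleted. The edges of Ψ are exactly the adjacent pairs, which proves (i).

Part (a) also shows that to justify an orientation Y —> X it is enough to prove X ∉ An(Y). The tail is then correct automatically.

### 4.2 SECTION ¶B

**Lemma 3:** Every recorded Sepset(A,C) lies in An(A,C). Every recorded Supset(A,B,C) lies in An(A,B,C).

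**Proof:** Let **S** be the recorded set, and let **Q** be {A,C} or {A,B,C} respectively. Then **S** separates A from C in M(A,C,**S**), so **S** ∩ An(**Q**) separates them in the subgraph M(**Q**). By the Corollary, **S** ∩ An(**Q**) d-separates them, and in the second case it still contains B. If it were smaller than **S**, the search would have tested it earlier and stopped. (In ¶A neighbourhoods only shrink, so it was available at the earlier stage.) ∴

**Lemma 4:** Let **S** d-separate A and Y, and let X ∉ **S** be adjacent to Y. If A and X are d-connected given **S**, in particular if A ~ X, then X ∉ An(A,Y,**S**).

**Proof:** Otherwise M(A,X,**S**) and M(X,Y) are both subgraphs of M(A,Y,**S**). The first contains a path from A to X avoiding **S**, and the second contains the edge X – Y. Together they connect A to Y avoiding **S**, contrary to Lemma 1. ∴

Let ⟨A,B,C⟩ be unshielded. If B ∈ Sepset(A,C), then B ∈ An(A,C) by Lemma 3. If B ∉ Sepset(A,C), then B ∉ An(A,C) by Lemma 4. So both actions of ¶B are correct.

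### 4.3 SECTION ¶C

Lemma 4 with **S** = Sepset(A,Y) gives X ∉ An(Y).

### 4.4 SECTION ¶D

Here and in §§4.5–4.6 write **S** = Supset(A,B,C). This set contains B and d-separates A and C. A common child of A and C in An(B) would join them in M(A,C,**S**), contrary to Lemma 1. So the dotting is correct.

### 4.5 SECTION ¶E

The vertex D is adjacent to both A and C. If D ∉ **S**, Lemma 4 gives D ∉ An(**S**), so D ∉ An(B). If D ∈ **S**, Lemma 3 gives D ∈ An(A,B,C). The arrowheads in A —> D <— C exclude An(A,C), so D ∈ An(B).

### 4.6 SECTION ¶F

If D ∈ An(B), then M(A,C,**S**,D) = M(A,C,**S**). Since **S** separates A from C in this graph, so does **S** ∪ {D}. The dependence found in ¶F therefore implies D ∉ An(B).

Theorem 1 is proved. ∴

## 5 Proof of Theorem 2 (d-separation Completeness)

Equivalent graphs give the same oracle answers, and hence the same output under a common ordering rule. For the other direction, §5.1 shows that certain marks must appear in every run. Then §5.2 uses these marks to carry each d-separation from one graph to the other.

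### 5.1 MARKS PRESENT IN EVERY RUN

By §4.2, an unshielded triple ⟨A,B,C⟩ is underlined if B ∈ An(A,C), and is otherwise oriented A —> B <— C by ¶B. Call it *plain* if in the output it is neither underlined nor dotted. The first lemma corresponds to Lemmas 8 and 9 of Richardson (1996a).

**Lemma 5:** An unshielded triple ⟨A,B,C⟩ is plain if and only if A and C have a common child in An(B).

**Proof:** Suppose they have one. Then B ∉ An(A,C), since A and C are not adjacent. So the triple is not underlined, and by Theorem 1 it is not dotted.

Now suppose they have none and the triple is not underlined. Then A and C are not joined in M(A,B,C). The set **N** of neighbours of A in that graph therefore d-separates them, and it contains B. Each U ∈ **N** is either adjacent to A, or is non-adjacent and shares a child Z with A. In the latter case ¶B orients A —> Z <— U, by the first paragraph. Thus **N** ⊆ Local(A), and ¶D dots the triple, at the latest on trying **N**∖{B}. ∴

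**Lemma 6:** Let X ~ Y, and let A be neither equal nor adjacent to Y. If A is adjacent to some Z ∈ An(X)∖An(A,Y), then Ψ contains Y —> X.

**Proof:** No descendant of Z lies in An(A,Y), which by Lemma 3 contains **S** = Sepset(A,Y). So X ∉ **S** ∪ {A}. The edge A – Z, followed by a directed path from Z to X, gives a path in M(A,X,**S**) avoiding **S**. Hence A and X are d-connected given **S**. The orientation is made by ¶B if A ~ X, and by ¶C otherwise. ∴

**Lemma 7:** Let X ~ Y, and let ⟨A,Y,C⟩ be dotted. If each of A and C has a child in An(X)∖An(A,Y,C), then Ψ contains Y —> X.

**Proof:** There are directed paths from A and from C to X whose vertices after the first lie outside An(A,Y,C). By Lemma 3 they avoid **S** = Supset(A,Y,C).

If X is adjacent to both A and C, then ¶B orients A —> X <— C, and ¶E orients Y —> X because X ∉ **S**.

Otherwise, delete X from both paths. Their new last vertices are parents of X, so they are equal or joined in M(A,C,**S**,X). Hence A and C are d-connected given **S** ∪ {X}, and ¶F orients Y —> X. ∴

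### 5.2 TRANSFERRING A d-SEPARATION

Suppose that runs for G and G′ both return Ψ. The two graphs then have the same adjacent pairs, and Theorem 1 and Lemmas 5–7 apply to each. Write An′ and M′ for ancestors and moral graphs in G′. Unprimed notions refer to G.

Let **S** d-separate X₀ and Y₀ in G. By symmetry it suffices to show that it does so in G′.

A *split* is a partition **W** = **L** ∪ **S** ∪ **R** of an ancestral set of G such that X₀ ∈ **L**, Y₀ ∈ **R**, and no edge of M(**W**) joins **L** to **R**. A split exists by Lemma 1: take **W** = An(X₀,Y₀,**S**), and let **L** be the component of X₀ after **S** is removed from M(**W**).

Fix a split with **W** as large as possible. The aim is to show that it is also a split in G′.

**Claim 1:** For each X ∉ **W** there are A ∈ **L** and C ∈ **R** that each have a child in An(X)∖**W**.

If there is no such A, add An(X)∖**W** to **R**. The enlarged set is ancestral. The families of the old vertices lie within **W**, and those of the new vertices miss **L**. So this is a larger split, a contradiction. The argument for C is symmetric.

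**Claim 2:** Let X, A, C be as in Claim 1. Suppose Y ∈ **W** is adjacent to X, and their edge in Ψ has no arrowhead at X. Then Y ∈ **S**, and ⟨A,Y,C⟩ is an underlined triple.

Since An(A,Y,C) ⊆ **W**, Lemma 6 shows that Y is equal or adjacent to each of A and C. No member of **L** is adjacent to a member of **R**, so Y ∈ **S** and ⟨A,Y,C⟩ is unshielded. By Lemma 7 the triple is not dotted. If it were plain, Lemma 5 would give A and C a common child in An(Y) ⊆ **W**, joining them in M(**W**). So it is underlined.

**Claim 3:** **W** is ancestral in G′.

Suppose G′ has an edge X → Y with X ∉ **W** and Y ∈ **W**. By Theorem 1 the corresponding edge of Ψ has no arrowhead at X. Take A and C from Claim 1. Claim 2 gives Y ∈ An′(A,C), and so

X ∈ An′(A,C).  (1)

Exchanging the roles of **L** and **R** if necessary, assume that

C ∈ An′(A) implies A ∈ An′(C).  (2)

Take a directed path in G from C to X whose vertices after C lie outside **W**. Let Z be its last vertex adjacent to C. Since C ∉ **S**, Claim 2 applied to the pair Z, C forces an arrowhead at Z on their edge. By Theorem 1 and Lemma 2(a),

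Z ∉ An′(C) and C ∈ An′(Z).  (3)

Every vertex of the path from Z onwards is a descendant of Z in G′. If not, this part of the path has an edge U → U⁺ with Z ∈ An′(U) and Z ∉ An′(U⁺). Then Z ∈ An′(U)∖An′(C,U⁺), and C is adjacent to Z but neither equal nor adjacent to U⁺. Lemma 6, applied to G′, puts U⁺ —> U in Ψ. This contradicts Theorem 1 for G.

In particular Z ∈ An′(X). By (1) and (3), Z ∈ An′(A), and hence C ∈ An′(A). Now (2) gives A ∈ An′(C), so Z ∈ An′(C), contrary to (3).

**Claim 4:** No edge of M′(**W**) joins **L** to **R**.

Suppose such an edge joins A ∈ **L** to C ∈ **R**. These vertices are not adjacent, so in G′ they have a common child B ∈ An′(**W**) = **W**. By Lemma 5 for G′, the triple ⟨A,B,C⟩ is plain. By Lemma 5 for G, the vertices A and C have a common child in An(B) ⊆ **W**. They are then joined in M(**W**), a contradiction.

By Claims 3 and 4, M′(**W**) has vertex set **L** ∪ **S** ∪ **R**, and **S** separates X₀ from Y₀ in it. By the Corollary to Lemma 1, **S** d-separates X₀ and Y₀ in G′. Theorem 2 is proved. ∴

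### References

CLAASSEN, T. & MOOIJ, J. M. (2023). Establishing Markov Equivalence in Cyclic Directed Graphs. *Proceedings UAI 2023*, PMLR 216. Corrected version: arXiv:2309.03092.

LAURITZEN, S., DAWID, A., LARSEN, B. & LEIMER, H. (1990). Independence Properties of Directed Markov Fields. *Networks* **20**, 491–505.

RICHARDSON, T. (1994). Properties of Cyclic Graphical Models. MS Thesis, Carnegie Mellon University.

RICHARDSON, T. (1996a). A Discovery Algorithm for Directed Cyclic Graphs. *Proceedings UAI 96*. arXiv:1302.3599.

RICHARDSON, T. (1996b). Discovering Cyclic Causal Structure. Technical Report CMU-PHIL 68, Carnegie Mellon University.

RICHARDSON, T. (1997). A Characterization of Markov Equivalence for Directed Cyclic Graphs. *International Journal of Approximate Reasoning* **17**, 107–162.

SPIRTES, P. (1995). Directed Cyclic Graphical Representations of Feedback Models. *Proceedings UAI 95*. arXiv:1302.4982.

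TIAN, J., PAZ, A. & PEARL, J. (1998). Finding Minimal D-separators. Technical Report R-254, Cognitive Systems Laboratory, UCLA.
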